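# Measuring the Discrepancy of a Large Model: Least Squares Attains the Minimax Exponent under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the minimum $L^2$-distance between a regression function and a uniformly bounded family of curves can be estimated. The family may be nonconvex or infinite-dimensional, and its closest member need not be unique. It is subject only to measurability and to a mild condition that holds under equicontinuity or when a covariate is omitted. The observations are independent, the responses are bounded and the error variance is known. The design law and the bounded regression function are unrestricted. We show that the uncorrected least squares criterion has the minimax exponent of convergence, and we identify this exponent. If the family shatters $n$ points with a best margin of order $n^{-a}$, $0<a<1/2$, then the order of the minimax risk lies between $(n\log n)^{-a}$ and $n^{-a}$, and both extremes occur. These results follow from a general theorem on the smallest expected loss in any class of bounded losses: if the worst-case bias of the training error has order $n^{-a}$, no estimator gains more than the replacement of $n$ by $n\log n$.

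KEY WORDS: Bias correction; Concave functional; Fat-shattering dimension; Minimax lower bound; Model misspecification; Moment matching.

Short title: Discrepancy of a Large Model

## 1 Introduction

A regression model is seldom exact, so the size of its error is often more informative than a test of its correctness. El Ghouch, Genton and Bouezmarni (2010) measure this size by the minimum weighted $L^2$-distance between the regression function and the model; see also Doksum and Samarov (1995) and Dette and Munk (1998). They obtain a root-$n$ estimator and point out that, when the model is fitted by least squares, the fitting calls for no bias correction. Their model is smooth and finite-dimensional, and it has a unique pseudo-true parameter. For shape-constrained families, large networks and other rich models, the least squares criterion overfits and its bias can be much larger than $n^{-1/2}$. One then wants to know which models have a discrepancy that can be measured, at what rate, and how much of the bias can be removed.

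There are reasons to expect large gains, since the discrepancy is a single number. With isotropic covariates, Kong and Valiant (2018) estimate the risk of the best linear predictor from a number of observations of the order of the square root of the dimension. For entropy, support size and the $L^1$-distance the gain is smaller: the best estimator based on $n$ observations behaves like the plug-in estimator based on about $n\log n$. See Valiant and Valiant (2011), Jiao et al. (2015), Wu and Yang (2016, 2019) and Jiao et al. (2018). Lower bounds within logarithmic factors of the plug-in rate were proved by Niles-Weed and Rigollet (2022) for Wasserstein distances and by Liang (2019) for certain smooth integral probability metrics. Blais et al. (2021) give related bounds for testing classes of binary functions. These arguments use the particular form of the functional. The closest general result known to us is that of Müller et al. (2025). They show that a distribution-free lower confidence bound for the best risk in a class can rarely exceed the training error on a sample much larger than $n^2$. This leaves a polynomial gap, since the training error itself uses $n$ observations.

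We close this gap at the level of rates of estimation, for every class of bounded losses. If some estimator of the best risk converges at rate $n^{-a}$, $0<a<1/2$, uniformly over all distributions, then the training error converges at rate $(\log n/n)^a$. The enlargement from $n$ to $n\log n$, found so far case by case, is therefore a limit common to all these problems. For regression with known error variance we deduce the minimax exponent of the discrepancy, and a necessary and sufficient condition for uniformly consistent estimation. The results concern the worst case over designs. They make no claim under fixed bounds on the design density.

The proof compares two random reweightings of an arbitrary distribution. They are made indistinguishable by matching moments, a device that goes back to Lepski et al. (1999) and, for discrete distributions, to Raskhodnikova et al. (2009), Valiant and Valiant (2011) and Wu and Yang (2016). The usual next step is to evaluate the functional under both priors, which is impossible for an unspecified model. We use concavity instead, to obtain a recursion between the biases of the training error at different sample sizes. The recursion is a contraction for every $a<1/2$.

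Section 2 introduces the problem and Section 3 states the main results. Section 4 treats the inadequacy index, some particular families and the comparison of models. Section 5 shows that the bounds are sharp. All proofs are in the Appendix.

## 2 Estimation Procedure

### 2.1 Problem setting

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $m(x)=\mathbb E(Y\mid X=x)$ and $\epsilon=Y-m(X)$. The model is a family $\mathcal M=\{m(\theta,\cdot),\ \theta\in\Theta\}$ of Borel functions, where $\Theta$ is any set. A Borel weight function $\varphi$ is given.

### 2.2 The parameter of interest and its estimator

The discrepancy of $\mathcal M$ is
$$T=\inf_{\theta}T(\theta),\qquad T(\theta)=\mathbb E\big[\{m(X)-m(\theta,X)\}^2\varphi^2(X)\big].$$
We impose no smoothness on $m$, so some information on the errors is needed to distinguish a rough signal from noise. We take $\sigma^2=\mathbb E(\epsilon^2\mid X)$ to be a known constant, and return to this point in Section 4. The least squares estimator of $T$ is
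$$T_n=\inf_\theta\ n^{-1}\sum_{i=1}^n\big[\{Y_i-m(\theta,X_i)\}^2-\sigma^2\big]\varphi^2(X_i).$$
We compare
$$R_n^{\rm LS}=\sup\mathbb E|T_n-T|\qquad\text{with}\qquad R_n=\inf_{\hat T}\sup\mathbb E|\hat T-T|.$$
The suprema are over the laws satisfying (A1) below. Estimators may be randomized throughout.

### 2.3 The size of a family

Points $x_1,\dots,x_n$ are *shattered with margin* $\gamma>0$ if there are numbers $c_1,\dots,c_n$ such that, for every $s\in\{-1,1\}^n$, some $\theta$ satisfies
$$s_i\,\varphi^2(x_i)\{m(\theta,x_i)-c_i\}\ge\gamma,\qquad i=1,\dots,n.$$
Let $\gamma_n$ be the supremum of these margins over all choices of $n$ points, with $\gamma_n=0$ if there is none. This nonincreasing sequence is the inverse of the fat-shattering dimension; see Alon et al. (1997). Put
$$\Gamma_n=n^{-1/2}\sum_{k=1}^nk^{-1/2}\gamma_k .$$
The *exponent* of a bounded nonnegative sequence $u$ is $e(u)=\sup\{a\ge0:u_n=O(n^{-a})\}$.

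### 2.4 General losses

Let $\mathcal L$ be a countable set of measurable functions from a space $\mathcal Z$ to $[0,1]$. For a finite measure $\mu$, define
$$F(\mu)=\inf_{\ell\in\mathcal L}\int\ell\,d\mu .$$
This functional is positively homogeneous and superadditive, hence concave. If $P_n$ is the empirical measure of a sample from $P$, then $F(P_n)$ is the training error. Its downward bias is
$$B_n(P)=F(P)-\mathbb EF(P_n)\ge0 .$$
The bias is nonincreasing in $n$, because $P_{n+1}$ is the average of its leave-one-out versions. Bounding the positive part of $F(P_n)-F(P)$ by means of a single nearly optimal $\ell$ gives
$$B_n(P)\le\mathbb E|F(P_n)-F(P)|\le B_n(P)+n^{-1/2}.\tag{1}$$

A class $\mathcal P$ of probability measures is *closed under resampling* if, for each $P\in\mathcal P$, each $k$ and $P^k$-almost every $(z_1,\dots,z_k)$, it contains all convex combinations of $P,\delta_{z_1},\dots,\delta_{z_k}$. The class of all laws is an example. So is the class of laws carried by the graph of some function. We write
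$$B_n=\sup_{P\in\mathcal P}B_n(P),\qquad r_n=\inf_{\hat F}\sup_{P\in\mathcal P}\mathbb E|\hat F-F(P)| .$$

We also need a Poisson version of the bias. For $t>0$, let $\Pi$ be a Poisson process of intensity $P/t$, with $K$ points in total. Set
$$b_P(t)=F(P)-\mathbb EF(t\Pi)=t\,\mathbb E\{KB_K(P)\}=\mathbb E B_{K+1}(P),\tag{2}$$
where the term with $K=0$ in the third expression is zero. Markov's inequality and the monotonicity of the bias yield
$$B_k(P)\le2\,b_P(t)\qquad\text{whenever }k\ge2/t.\tag{3}$$

## 3 Main Results

The results on regression use the following conditions.

ASSUMPTIONS (A)

(A1) The law of $X$ is arbitrary, $|m|\le3$, $|\epsilon|\le\kappa$ and $\mathbb E(\epsilon^2\mid X)=\sigma^2$, where $0\le\sigma\le\kappa$ are known.

(A2) $|m(\theta,x)|\le1$, $\varphi\ge0$ and $\sup\varphi=1$. Every member of $\mathcal M$ is a pointwise limit of a sequence from a fixed countable subfamily.

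(A3) For each $x$ and each $\eta>0$, infinitely many points $x'$ satisfy
$$|\varphi(x')-\varphi(x)|+\sup_\theta|m(\theta,x')-m(\theta,x)|<\eta .$$

The constant 3 gives the truth some room outside the range of the model. The last part of (A2) serves only for measurability. Assumption (A3) holds if $\mathcal M$ is equicontinuous and $\varphi$ is continuous or is the indicator of a cube. It also holds, without any continuity, if one covariate enters neither $\mathcal M$ nor $\varphi$.

We begin with general losses, for which Assumptions (A) are not needed. The first lemma provides the two reweightings.

LEMMA **1** *Let $A,D\ge2$ and let $L\ge1$ be an integer. There are finitely supported probability measures $\nu_0$ on $[1,ADL^2]$ and $\nu_1$ on $\{0\}\cup[A,ADL^2]$ such that:*

*(i) their moments of orders $1,\dots,L$ agree, and their common mean is at most 5;*

*(ii) $\nu_0\{1\}\ge1-5/A$ and $\nu_1\{0\}\ge1-5/A$;*

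*(iii) for $0<a<1/2$ and $\tau=1-2a$,*
$$\sum_{x>0}\nu_1\{x\}^{1-a}x^a\le A^{-\tau}\Big(1+\frac{13}{\tau\sqrt D}\Big).$$

Here and below, sums over $x$ run over atoms. The next lemma bounds the bias at one sample size by the biases at smaller sizes and by the minimax risk.

LEMMA **2** *Let $\mathcal P$ be closed under resampling, $P\in\mathcal P$ and $t>0$. With the notation of Lemma 1, put $N=1/(12ADLt)$. There are nonnegative integer random variables $K_0,K_1$, each with mean $N$ and variance at most $2N$, such that*
$$b_P(t)\le\sum_{x>0}\nu_1\{x\}\,b_P\Big(\frac{tx}{\nu_1\{x\}}\Big)+\frac{\mathbb E(K_0r_{K_0})+\mathbb E(K_1r_{K_1})}{N}+\{(N+2)2^{-L}\}^{1/2}.\tag{4}$$

Solving this recursion gives the general result.

THEOREM **1** *Let $\mathcal L$ be any countable class of losses with values in $[0,1]$, and let $\mathcal P$ be closed under resampling.*

*(i) $r_n\to0$ if and only if $B_n\to0$.*

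*(ii) There is an absolute constant $C$ such that, for $0<a<1/2$ and $n\ge2$,*
$$B_n\le\frac{C}{(1-2a)^3}\Big\{\Big(\frac{\log n}{n}\Big)^a\max_{1\le k\le n}k^ar_k+n^{-2}\Big\}.$$

*(iii) Suppose that $c_1k^{-a}\le B_k\le c_2k^{-a}$ for all $k$, with $c_1>0$ and $0<a<1/2$. Then $r_n\ge c\,(n\log n)^{-a}$ for all large $n$, where $c>0$ depends only on $a,c_1,c_2$.*

To apply this to regression, take
$$\mathcal Z=\mathbb R^d\times[-3,3],\qquad\ell_\theta(x,y)=\{y-m(\theta,x)\}^2\varphi^2(x)/16,\tag{5}$$
and let $\mathcal P$ consist of the laws under which $Y$ is a Borel function of $X$. On this class $F=T/16$. A statistician can add independent errors $\pm\sigma$ to such data, so
$$16\,r_n\le R_n.\tag{6}$$

LEMMA **3** *Under Assumptions (A), with $B_n$ referring to problem (5),*
$$\gamma_n/32\le B_n\le C\,\Gamma_n,\qquad c\,n^{-1/2}\le R_n\le R_n^{\rm LS}\le C(\Gamma_n+n^{-1/2}),$$
*where $c,C>0$ depend only on $\kappa$.*

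THEOREM **2** *Under Assumptions (A):*

*(i) $R_n\to0$ if and only if $\gamma_n\to0$, and in that case $R^{\rm LS}_n\to0$.*

*(ii) $e(R)=e(R^{\rm LS})=\min\{1/2,\ e(\gamma)\}$.*

*(iii) If $\gamma_n\asymp n^{-a}$ with $0<a<1/2$, there are $c,C>0$ such that, for all large $n$,*
$$c\,(n\log n)^{-a}\le R_n\le R_n^{\rm LS}\le C\,n^{-a}.$$

*(iv) For $0<a<1/2$ and $n\ge2$, with $C$ depending only on $\kappa$,*
$$R_n^{\rm LS}\le\frac{C}{(1-2a)^4}\Big(\frac{\log n}{n}\Big)^a\max_{1\le k\le n}k^aR_k .$$

REMARK **1**

- Suppose that $R_k\le Qk^{-1/2}$ for all $k$. Taking $1-2a=1/\log n$ in (iv) gives $R^{\rm LS}_n\le CQn^{-1/2}(\log n)^{9/2}$ for $n\ge3$. We do not claim that this power of the logarithm is optimal.

- A least squares minimizer $\hat\theta$ satisfies $\mathbb ET(\hat\theta)-T\le C\Gamma_n$, by (11) below and $\mathbb ET_n\le T$. In terms of exponents, measuring the discrepancy is therefore never easier than fitting the model.

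- Theorem 1 also applies when $m$ is fixed and only the design is unknown, since the laws on the graph of $m$ are closed under resampling. The relevant bias is then that of $\inf_\theta n^{-1}\sum_i\{m(X_i)-m(\theta,X_i)\}^2\varphi^2(X_i)$, however smooth $m$ is.

- The lower bounds hold for any class of mixing sequences that contains the independent sequences considered here.

## 4 The Inadequacy Index and the Comparison of Models

### 4.1 The index and some particular families

Let $S^2=\inf_\theta\mathbb E[\{Y-m(\theta,X)\}^2\varphi^2(X)]$. The inadequacy index of El Ghouch et al. (2010) is $\zeta^2=T/S^2$. For $\varphi\equiv1$ and $\sigma>0$ it equals $T/(T+\sigma^2)$, a bi-Lipschitz function of $T\in[0,16]$. Its minimax risk thus has the order of $R_n$.

If the error variance is unknown and may depend on $X$, Theorem 2 holds for $S^2$, estimated by the minimal weighted mean of squared residuals. Indeed, the upper bounds have the same proof, and the lower bounds use only error-free laws, for which $S^2=T$.

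Let $\varphi$ be the indicator of $[0,1]^d$. For the unit Hölder ball of order $s$, the usual bump construction and entropy bound give $\gamma_n\asymp n^{-s/d}$. When $s<d/2$, the order of $R_n$ is therefore between $(n\log n)^{-s/d}$ and $n^{-s/d}$. For convex functions bounded by 1 and with Lipschitz constant 1, one has in the same way $\gamma_n\asymp n^{-2/d}$. Uniform root-$n$ estimation of the distance to this family is thus impossible for $d\ge5$.

Theorem 1 is not confined to regression. Up to an affine map, $\sup_{g\in\mathcal G}\int g\,d(P-Q)$ has the form $F(P)$ for any fixed $Q$ and any countable, uniformly bounded class $\mathcal G$. Taking a dense set of 1-Lipschitz functions that vanish at the origin, with $Q$ uniform on $[0,1]^d$ and $d\ge3$, recovers the lower bound $(n\log n)^{-1/d}$ of Niles-Weed and Rigollet (2022) for the first Wasserstein distance.

### 4.2 Functionals that are not concave

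Comparing two models, or two sets of covariates, leads to a difference of two functionals of the form $F$. So does the discrepancy itself when the covariate is discrete and the error variance is unknown. Such a difference need not be concave, but it is Lipschitz for the total variation norm $\|\cdot\|$. This is enough for a comparison of sample sizes.

THEOREM **3** *Let $\mathcal P$ be closed under resampling. Let $G:\mathcal P\to[0,1]$ be measurable, with $|G(P)-G(Q)|\le\|P-Q\|$, and let $r_n(G)$ be its minimax absolute risk. There is an absolute constant $C$ such that, for $n\ge2$ and $M\ge1$,*
$$\sup_{P\in\mathcal P}\mathbb E|G(P_M)-G(P)|\le2r_n(G)+C\Big(\frac{n\log n}{M}+\frac1n\Big).$$

Thus, if any estimator reaches accuracy $\delta\ge1/n$ with $n$ observations, the plug-in estimator reaches a constant multiple of $\delta$ with $n\log n/\delta$ observations.

## 5 Sharpness of the Bounds

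Neither end of the range in Theorem 2(iii) can be moved, and the term $n\log n/M$ in Theorem 3 cannot be reduced.

PROPOSITION **1** *Let $0<a<1/2$, $d=1$ and $\varphi\equiv1$.*

*(i) Some family satisfying (A2) and (A3) has $\gamma_n\asymp n^{-a}$ and $R_n\asymp(n\log n)^{-a}$.*

*(ii) Another such family has $\gamma_n\asymp n^{-a}$ and $R_n\asymp n^{-a}$.*

*(iii) There are absolute constants $c,C>0$ with the following property. For each large $n$, some functional $G$ as in Theorem 3 has $r_n(G)\le2n^{-1/4}$, while its maximal plug-in risk is at least $cn\log n/M$ for every $M\ge Cn\log n$.*

## 6 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### Proof of Lemma 1

Put $x_j=ADj^2$ for $j=1,\dots,L$. Lagrange interpolation at the nodes $0,A,x_1,\dots,x_L$ gives, for every polynomial $p$ of degree at most $L+1$,
$$p(1)=u\,p(0)+v\,p(A)+\sum_{j=1}^Lw_j\,p(x_j).\tag{7}$$
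Since $0<1<A<x_1$, both $u$ and $v$ are positive. The other weights are
$$w_j=\frac{1-A}{x_j(x_j-A)}\prod_{i\ne j}\frac{1-1/x_i}{1-j^2/i^2}.$$
We have $x_j-A\ge x_j/2$ and
$$\prod_{i\le L,\ i\ne j}|1-j^2/i^2|=\frac{(L-j)!\,(L+j)!}{2\,(L!)^2}\ge\frac12 .$$
Hence
$$|w_j|\le4A/x_j^2,\qquad\sum_j|w_j|x_j\le7/D.\tag{8}$$

Let $w_j^\pm$ be the positive and negative parts of $w_j$, and let $Z=1+\sum_jw_j^-$. Define
$$\nu_0=Z^{-1}\Big(\delta_1+\sum_jw_j^-\delta_{x_j}\Big),\qquad\nu_1=Z^{-1}\Big(u\delta_0+v\delta_A+\sum_jw_j^+\delta_{x_j}\Big).$$
By (7), these are probability measures with the same first $L$ moments. By (8), their mean is at most $1+7/D\le5$. This proves (i), and Markov's inequality at the level $A$ gives (ii).

For (iii), note that $\nu_1\{A\}\le(1+7/D)/A$. The atom $A$ therefore contributes at most $(1+7/D)A^{-\tau}$. By (8), the remaining atoms contribute at most
$$\sum_j(4A)^{1-a}x_j^{3a-2}\le4A^{-\tau}D^{-1/2}\sum_{j\ge1}j^{-1-3\tau}\le\frac{16\,A^{-\tau}}{3\tau\sqrt D}.$$
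Adding the two bounds proves (iii). □

### Proof of Lemma 2

*Step 1: two random measures.* For $s>0$ and $u\ge0$, let $\mu(s,u)$ be $s$ times a Poisson process of intensity $(u/s)P$. Put $\mu(0,u)=uP$. In both cases the mean is $uP$. With independent summands, define
$$\mu_i=\sum_x\mu\big(tx,\nu_i\{x\}\big),\qquad i=0,1.$$
Write $|\mu_i|$ for the total mass and $\bar\mu_i=\mu_i/|\mu_i|$, with $\bar\mu_i=P$ if $\mu_i=0$. Closure under resampling ensures that $\bar\mu_i\in\mathcal P$ almost surely.

*Step 2: the use of concavity.* The measure $\mu(t,1)$ is a sum of independent components $\mu(t,\nu_0\{x\})$. In the component indexed by $x\ge1$, retain each Poisson point with probability $1/x$ and multiply its weight by $x$. The result has the law of $\mu_0$, and its conditional mean is $\mu(t,1)$. The expectation of an infimum is at most the infimum of the expectations, so
$$\mathbb EF(\mu_0)\le\mathbb EF(\mu(t,1))=F(P)-b_P(t).$$
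Next, $\mu(s,u)$ has the law of $u\,\mu(s/u,1)$ for $u>0$. Superadditivity and homogeneity give
$$\mathbb EF(\mu_1)\ge F(P)-\sum_{x>0}\nu_1\{x\}\,b_P\big(tx/\nu_1\{x\}\big).$$
It remains to bound $\mathbb EF(\mu_1)-\mathbb EF(\mu_0)$ by the last two terms of (4).

*Step 3: the two samples are almost indistinguishable.* Given $\mu_i$, draw $K_i$ from the Poisson law with mean $N|\mu_i|$, and then draw $K_i$ independent points from $\bar\mu_i$. This is a Poisson process of intensity $N\mu_i$, listed in random order. Since $Nt\le1/48$,
$$\mathbb EK_i=N,\qquad\operatorname{Var}K_i=N+N^2t\int x\,d\nu_i\le2N.\tag{9}$$

A point of $\mu_i$ with weight $tx$ produces a Poisson number of copies, with mean $Ntx$. By the marking theorem, the numbers of clusters of sizes $j=1,2,\dots$ are unconditionally independent Poisson variables, with means
$$\lambda_{ij}=\frac N{j!}\int e^{-Ntx}(Ntx)^{j-1}\,\nu_i(dx).$$
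With $0^0=1$, this formula includes the single points generated by $\nu_i\{0\}P$. For both values of $i$, the locations of the clusters are independent draws from $P$. The two samples can therefore be coupled so that they differ with probability at most $\sum_j|\lambda_{0j}-\lambda_{1j}|$.

On the supports of $\nu_0$ and $\nu_1$ we have $Ntx\le L/12$. Expand the exponential, use $1/j!\le1/(j-1)!$, and collect the terms of total degree $k$. Those with $k\le L$ cancel by Lemma 1(i). Thus
$$\sum_{j\ge1}|\lambda_{0j}-\lambda_{1j}|\le N\sum_{k>L}\frac{2^k}{k!}\Big(\frac L{12}\Big)^k\le N\sum_{k>L}(e/6)^k\le N2^{-L}.\tag{10}$$

*Step 4: applying the best estimators.* Fix $\eta>0$. For each $k\ge1$, choose an estimator $\hat F_k\in[0,1]$ with maximal risk at most $r_k+\eta$. From the $i$th sample compute $U_i=(K_i/N)\hat F_{K_i}$, with $U_i=0$ if $K_i=0$. By homogeneity,
$$F(\mu_i)=\mathbb E\{(K_i/N)F(\bar\mu_i)\mid\mu_i\}.$$
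Hence
$$|\mathbb EU_i-\mathbb EF(\mu_i)|\le\mathbb E(K_ir_{K_i})/N+\eta .$$
By (9), $\mathbb EU_1^2\le1+2/N$. Since $U_0\ge0$, the coupling, (10) and the Cauchy–Schwarz inequality give
$$\mathbb EU_1-\mathbb EU_0\le\{(N+2)2^{-L}\}^{1/2}.$$
Combining these bounds and letting $\eta\to0$ proves (4). □

### Proof of Theorem 1

Take $L=\lceil8\log_2n\rceil$. If $n\ge2$ and $N\le2n$, the last term of (4) is at most $n^{-2}$. Note also that $r_k\le1$ and that $r_k$ is nonincreasing.

*Part (ii).* Put $\tau=1-2a$, $A=2$ and $D=(52/\tau^2)^2$. The sum in Lemma 1(iii) is at most
$$2^{-\tau}(1+\tau/4)\le(1-\tau/2)(1+\tau/4)\le1-\tau/4 .$$
Let $Q=\max_{k\le n}k^ar_k$, so that $r_k\le Q(k^{-a}+n^{-a})$ for all $k\ge1$. If $t\ge2/n$, then $N\le n$, and Jensen's inequality gives
$$\mathbb E(K_ir_{K_i})/N\le Q(N^{-a}+n^{-a})\le2Q(24DLt)^a .$$

Fix $P$ and put $H=\sup_{t\ge2/n}t^{-a}b_P(t)$. This is finite because $b_P\le1$. Every argument of $b_P$ on the right of (4) is at least $t$. Dividing (4) by $t^a$ and taking the supremum yields
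$$H\le(1-\tau/4)H+4Q(24DL)^a+n^{a-2}.$$
Since $D^a\le52\tau^{-2}$, it follows that $H\le C\tau^{-3}\{Q(\log n)^a+n^{a-2}\}$. By (3), $B_n(P)\le2H(2/n)^a$, which proves (ii).

*Parts (i) and (iii).* Take $D=2$ and $t=1/(48nAL)$, so that $N=2n$. Chebyshev's inequality gives $\Pr(K_i<n)\le4/n$, and hence
$$\mathbb E(K_ir_{K_i})/N\le r_n+2/n .$$
The last two terms of (4) thus add up to at most $2r_n+5/n$.

By Lemma 1(ii), the sum in (4) is at most $5/A$. With (3), this gives $\lim_kB_k\le4r_n+10/n+10/A$ for all $n\ge2$ and $A\ge2$. So $r_n\to0$ implies $B_n\to0$. The converse follows from (1).

Under the hypothesis of (iii), (2) and Jensen's inequality give
$$b_P(s)\le c_2\{\mathbb E(K+1)^{-1}\}^a\le c_2s^a\qquad\text{for all }s>0,$$
where $K$ is Poisson with mean $1/s$. On the other hand, (3) with $k=\lceil2/t\rceil\le3/t$ gives $\sup_Pb_P(t)\ge c_1t^a/6$. Choose $A$ so large that $c_2A^{-\tau}(1+13/\tau)\le c_1/12$. Then (4) and Lemma 1(iii) imply
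$$c_1t^a/12\le2r_n+5/n .$$
Since $t\asymp(n\log n)^{-1}$, this proves (iii). □

### Proof of Lemma 3

*Upper bounds.* We use the following theorem of Rudelson and Vershynin (2006). For a bounded set $V\subset\mathbb R^n$, let $v(\gamma)$ be the largest number of coordinates that $V$ shatters with margin $\gamma$. Then, for independent standard normal variables $g_i$,
$$\mathbb E\sup_{u\in V}\sum_ig_iu_i\le C\sqrt n\int_0^\infty\sqrt{v(\gamma)}\,d\gamma .$$
By Jensen's inequality, the same bound holds with independent random signs $s_i$ in place of the $g_i$.

For $V=\{(\varphi^2(X_i)m(\theta,X_i))_{i\le n}:\theta\in\Theta\}$, the integral is at most
$$\sum_{k\le n}(\sqrt k-\sqrt{k-1})\gamma_k\le\sqrt n\,\Gamma_n .$$
Both the losses (5) and those defining $T_n$ are Lipschitz functions of $\varphi^2(x)m(\theta,x)$, with a constant depending only on $\kappa$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Chapter 4) therefore give, for either class,
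$$\mathbb E\sup_\theta\int\ell_\theta\,d(P-P_n)\le\frac Cn\,\mathbb E\sup_\theta\sum_is_i\varphi^2(X_i)m(\theta,X_i)\le C\Gamma_n.\tag{11}$$
The left side dominates the bias. The bound on $R_n^{\rm LS}$ follows from (1) after an affine rescaling of the losses.

*Lower bound on $B_n$.* Suppose that $x_1,\dots,x_n$ are shattered with margin $\gamma>0$. These points are necessarily distinct, and $|c_i|\le1$. Let $X$ be uniform on them. Given $X=x_i$, let $Y=c_i+2s$, where $s$ is a random sign. For this law $P$,
$$16F(P)\ge4\mathbb E\varphi^2(X).$$

Generate the sample from independent signs $s_{i1},s_{i2},\dots$, used at the successive visits to $x_i$. They are independent of the numbers $N_i$ of visits. Choose $\theta$ realizing the pattern $(s_{i1})_{i\le n}$, and put $u_i=s_{i1}\{m(\theta,x_i)-c_i\}$. Then $0<u_i\le2$ and $\varphi^2(x_i)u_i\ge\gamma$. This $\theta$ is independent of the counts and of the later signs. Since $\mathbb EN_i=1$ and $4\Pr(N_i\ge1)\ge4(1-e^{-1})>5/2$,
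$$16\,\mathbb EF(P_n)\le4\mathbb E\varphi^2(X)-\frac1n\sum_i\varphi^2(x_i)\,\mathbb E\{4u_i\Pr(N_i\ge1)-u_i^2\}\le4\mathbb E\varphi^2(X)-\frac\gamma2 .$$
Thus $B_n(P)\ge\gamma/32$.

By (A3), we can move the $2n$ support points $(x_i,c_i\pm2)$ to distinct covariate values while changing every loss by at most $C\eta$. The new law is carried by a graph, and its bias differs from $B_n(P)$ by at most $C\eta$. Let $\eta\to0$ and take the supremum over $\gamma$.

*Lower bound on $R_n$.* Choose $x$ with $\varphi^2(x)\ge1/2$, and three distinct points near $x$ in the sense of (A3). Give them regression values $1,-1,0$ and probabilities $p/2,p/2,1-p$. Uniformly in $p$,
$$T=\varphi^2(x)\{p+\inf_\theta m^2(\theta,x)\}+O(\eta).$$
As $\eta$ is arbitrary, estimating $T$ is at least as hard, up to a factor 2, as estimating a binomial proportion. Hence $R_n\ge cn^{-1/2}$. □

### Proof of Theorem 2

If $\gamma_n\to0$, then $\Gamma_n\to0$, and so $R_n^{\rm LS}\to0$. If $R_n\to0$, then (6), Theorem 1(i) and Lemma 3 give $\gamma_n\to0$. This proves (i).

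Let $Q=\max_{k\le n}k^aR_k$ and $\tau=1-2a$. By Lemma 3, $Q\ge R_1\ge c$. Theorem 1(ii), (6), Lemma 3 and $\gamma_1\le1$ now give
$$\gamma_k\le C\tau^{-3}Q(\log n/k)^a,\qquad1\le k\le n.\tag{12}$$
Since $\sum_{k\le n}k^{-1/2-a}\le2n^{\tau/2}/\tau$, we obtain $\Gamma_n\le C\tau^{-4}Q(\log n/n)^a$. This proves (iv).

Lemma 3 shows that
$$\min\{1/2,e(\gamma)\}\le e(R^{\rm LS})\le e(R)\le1/2 .$$
If $0<a<e(R)$, then $Q$ is bounded in $n$, and (12) with $k=n$ gives $e(\gamma)\ge a$. This proves (ii).

Finally, if $\gamma_n\asymp n^{-a}$ with $0<a<1/2$, then $\Gamma_n\asymp n^{-a}$, and so $B_n\asymp n^{-a}$. Part (iii) follows from Theorem 1(iii), (6) and Lemma 3. □

### Proof of Theorem 3

Take $L=\lceil8\log_2n\rceil$, $D=2$, $t=1/M$ and $A=M/(48nL)$. If $A<2$, the claim is trivial. Otherwise $N=2n$, and we use Steps 1 and 3 of the proof of Lemma 2, which do not involve $F$.

Lemma 1(ii) gives $\mathbb E\|\mu_1-P\|\le10/A$. It also allows $\mu_0$ to be coupled with $\mu(t,1)$ at expected distance at most $10/A$. The latter can be coupled with $P_M$ at expected distance at most $M^{-1/2}$, by using the same sequence of points. Normalizing a measure at most doubles its distance to a probability measure. Therefore
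$$\mathbb E|G(\bar\mu_1)-G(P)|+\mathbb E|G(\bar\mu_0)-G(P_M)|\le40/A+2M^{-1/2}.$$

Let $\hat G_i\in[0,1]$ be an estimator with maximal risk at most $r_n(G)+\eta$, applied to the first $n$ points of the $i$th sample. Set it to zero if $K_i<n$. By (9),
$$\mathbb E|\hat G_i-G(\bar\mu_i)|\le r_n(G)+\eta+4/n .$$
By (10),
$$\mathbb E|\hat G_0-G(P)|\le\mathbb E|\hat G_1-G(P)|+2n2^{-L}.$$
Combine these three bounds by the triangle inequality, use $M^{-1/2}\le n/M+1/n$, and let $\eta\to0$. □

### Proof of Proposition 1

*Part (i).* For $j\ge0$, call $\{i:2^j\le i<2^{j+1}\}$ the $j$th block. For $\theta\in\{-1,1\}^{\mathbb N}$ and $i$ in that block, put $m(\theta,x)=2^{-ja}\theta_i$ on $[i,i+1)$. Put $m(\theta,x)=0$ for $x<1$. Then (A2) and (A3) hold and $\gamma_n\asymp n^{-a}$. The function $m^2(\theta,\cdot)$ does not depend on $\theta$, and
$$T=\mathbb E\{Y^2+m^2(\theta,X)\}-\sigma^2-2\sum_j2^{-ja}V_j,\qquad V_j=\sum_{2^j\le i<2^{j+1}}\big|\mathbb E\{Y1(\lfloor X\rfloor=i)\}\big| .$$
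The first expectation is estimated at rate $n^{-1/2}$.

We use a result of Jiao et al. (2018). From independent samples of size $n$, the $L^1$-distance between two unknown laws on $k$ symbols can be estimated with mean squared error $O\{k/(n\log n)\}$, provided $\log n=O(\log k)$.

Generate a sign $\xi$ with conditional mean $Y/(3+\kappa)$. Let $p^\pm$ be the law of the variable that equals $\lfloor X\rfloor$ when $\lfloor X\rfloor$ is in block $j$ and $\xi=\pm1$, and equals 0 otherwise. Then
$$V_j=(3+\kappa)\|p^+-p^-\|-\big|\mathbb E\{Y1(2^j\le X<2^{j+1})\}\big| .$$
The two halves of the data give independent samples from $p^+$ and $p^-$. For $\sqrt n\le2^j\le n\log n$, we can therefore estimate $V_j$ with mean absolute error at most $C\{2^j/(n\log n)\}^{1/2}$. For smaller blocks, empirical means give error at most $C(2^j/n)^{1/2}$. For larger blocks, we estimate $V_j\le3$ by zero. Summation gives
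$$R_n\le C\{n^{-1/4-a/2}+(n\log n)^{-a}\}\le C(n\log n)^{-a}.$$
Theorem 2(iii) supplies the matching lower bound.

*Part (ii).* Choose disjoint unit intervals $I_{k,v}$, indexed by $k\ge1$ and $v\in\{-1,1\}^{2^k}$. For $\theta=(k,l)$ with $1\le l\le2^k$, let $m(\theta,\cdot)$ equal $k^{-a}v_l$ on each $I_{k,v}$, and zero elsewhere. Assumptions (A2) and (A3) hold.

The $2^n$ functions with $k=n$ shatter $n$ points with margin $n^{-a}$. Conversely, shattering $n$ points with margin $\gamma$ requires $2^n$ functions at mutual uniform distance at least $2\gamma$. At most one of them can have $k^{-a}<\gamma$. Hence $2^n\le2^{1+\gamma^{-1/a}}$, and $\gamma_n\asymp n^{-a}$.

Let $m$ equal 1 on the left half of each interval and $-1$ on the right half. Take $k=n+2$. Draw $v$ uniformly, and draw $X$ uniformly from the half of $I_{k,v}$ on which $m=\xi$. Under $P^{(0)}$, the sign $\xi$ is fair and independent of $v$. Under $P^{(l)}$, it equals $v_l$. The errors are independent and equal to $\pm\sigma$.

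Then $T=1$ under $P^{(0)}$, while $T=(1-k^{-a})^2\le1-k^{-a}$ under each $P^{(l)}$. The uniform mixture of the $2^k$ alternative sample laws has likelihood ratio
$$2^{-k}\sum_l\prod_{i\le n}(1+\xi_iv_{il}),$$
whose variance under $P^{(0)}$ is $(2^n-1)/2^k\le1/4$. Le Cam's two-point inequality gives $R_n\ge cn^{-a}$. The upper bound is in Theorem 2(iii).

*Part (iii).* Let $k=\lfloor n\log n/4\rfloor$, and let $\mathcal P$ be the class of all laws $(p_1,\dots,p_k)$. With $J_r$ denoting the Bessel functions, put
$$\psi(x)=J_0(2\sqrt x)=\sum_{r\ge0}\frac{(-x)^r}{(r!)^2},\qquad G(P)=\frac12+\frac1{2k}\sum_{j=1}^k\psi(kp_j).$$
Since $\psi^{(r)}(x)=(-1)^rx^{-r/2}J_r(2\sqrt x)$, we have $|\psi^{(r)}|\le1/r!$ on $[0,\infty)$ and $\psi''(1)=J_2(2)>0$. In particular, $G$ satisfies the conditions of Theorem 3.

The Laguerre polynomials $\Lambda_i(y)=\sum_r\binom ir(-y)^r/r!$ satisfy $|\Lambda_i(y)|\le e^{y/2}$ for $y\ge0$ (Szegő, 1975, Chapter 7). Use a Poisson number of observations with mean $n/2$. The counts $N_j$ are then independent Poisson variables with means $np_j/2$, and their factorial moments give
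$$\mathbb E\Lambda_{N_j}(2k/n)=\psi(kp_j).$$
This yields an unbiased estimator of $G$ with standard deviation at most $e^{k/n}k^{-1/2}$, which is at most $n^{-1/4}$ for large $n$. Clip it to $[0,1]$. More than $n$ observations are needed with probability at most $2/n$. Thus $r_n(G)\le2n^{-1/4}$.

At the uniform law, $k$ times an empirical cell probability from $M\ge k$ observations has mean 1, variance $(k-1)/M$, and third absolute central moment at most $C(k/M)^{3/2}$. Taylor's formula gives
$$\mathbb EG(P_M)-G(P)=\frac{\psi''(1)(k-1)}{4M}+O\{(k/M)^{3/2}\}.$$
This is at least $ck/M$ when $M\ge Ck$. □
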